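# A SHORT CONVERGENCE PROOF FOR AN ADAPTIVE TRUST REGION ALGORITHM FOR LEAST SQUARES PROBLEMS WITH A C¹ OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the global convergence theorem for the adaptive trust region algorithm of Sheng, Yuan, Cui, Duan and Wang. Besides their boundedness assumptions, it uses only the first-order part of their smoothness convention: the objective is continuously differentiable and the model uses its gradient. The gradients then tend to zero for every positive acceptance threshold. One monotone sequence replaces the usual two-stage argument, and no Lipschitz condition is needed. For the threshold zero, the same proof shows that the lower limit of the gradient norms is zero, and an example shows that the limit asserted in the original statement can fail. The superlinear convergence theorem also receives a short proof, under the necessary restriction that the expansion factor exceeds one.

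## 1. Introduction

We are concerned with the problem

$$
\min_{x\in\mathbb R^n}F(x)=\tfrac12\|f(x)\|^2,\qquad f:\mathbb R^n\to\mathbb R^m. \tag{1.1}
$$

Sheng, Yuan, Cui, Duan and Wang [11] treat it by a trust region method with the radius of Fan and Yuan [6],

$$
\Delta_k=\lambda_k\|g_k\|,
$$

where $g_k$ is the model gradient and the multiplier $\lambda_k$ is adapted during the run. Their main result [11, Theorem 3.1] asserts that $g_k\to0$. Its proof rules out a positive lower bound for the whole sequence $\|g_k\|$, which gives only $\liminf\|g_k\|=0$.

Two routes to the full limit are known. The classical one has two stages. First one proves $\liminf\|g_k\|=0$. Then one sums the step lengths between two levels of the gradient norm, or up to the first exit from a ball; see Thomas [13], Shultz, Schnabel and Byrd [12], [3, Theorem 6.4.6] and [7, Theorem 4.6]. The recent framework of Rieussec and Bastin [9] also proceeds in this way.

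The second route, due to Curtis, Lubberts and Robinson [4], is the shortest that we know; see also [10, Corollary 3.3]. It shows that $\inf\lambda_k>0$, deduces that each accepted step lowers $F$ by a fixed multiple of $\|g_k\|^2$, and counts the rejected steps. It needs a quadratic bound on the model error, which is not among the hypotheses listed in [11, Theorem 3.1]. For $C^1$ objectives its decrease estimate is false (Example 5.1).

Our aim is a direct proof for $C^1$ objectives. Suppose that the pairs $(x_k,\lambda_k)$ accumulate at $(\bar x,0)$, where $\bar x$ is not stationary. For suitable $C,\delta>0$, the sequence

$$
CF(x_k)+\min\{\|x_k-\bar x\|+\lambda_k,\ \delta\} \tag{1.2}
$$

never increases. This forces the pairs to converge to $(\bar x,0)$, which is impossible because $\lambda_k$ cannot decrease near that point. The theorem follows in a few lines. There is no preliminary theorem on the lower limit, no series, no exit time and no count of iterations.

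Bounding the step length by the decrease of $F$ is the idea of the classical second stage, and an inequality of this form is Caristi's condition [1]. Lyapunov functions have also been used in trust region analysis before; see [9, Section 7]. What we have not found elsewhere is the use of the truncated distance (1.2), in the iterate and the multiplier together, to replace both stages.

The statements of [11] need three qualifications, each forced by a counterexample in Section 5.

- The model gradient must be tied to $F$. This is taken for granted in [11], and we state it as Assumption S.
- For the acceptance threshold $\alpha_0=0$, the limit must be replaced by the lower limit.
- Superlinear convergence requires an expansion factor $\alpha_3>1$.

Section 2 fixes the setting. Section 3 states the algorithm and proves global convergence, and Section 4 treats the local rate. Section 5 contains the examples, and Section 6 concludes. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm.

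## 2. Preliminary

The models in [11] are built from the following notion of Chen and Qi.

**Definition 2.1** ([2]). A family of maps $P_y:\mathbb R^n\to\mathbb R^m$, $y\in\mathbb R^n$, is a *point-based smooth approximation* of $f$ if $P_x(x)=f(x)$, each $P_y$ is continuously differentiable near $y$, and, for each $x$, both $P_y(x)$ and $P_y'(x)$ are continuous in $y$ near $x$.

Put

$$
J(x)=P_y'(x)\big|_{y=x},\qquad g(x)=J(x)^Tf(x).
$$

Since $P_x(x)=f(x)$, the merit function $F_P(x)=\frac12\|P_x(x)\|^2$ of [11] equals $F$. Section 2 of [11] identifies $g$ as the gradient of this function and also assigns it a Hessian. We retain only the first-order part of this convention.

**Assumption S.** The function $F$ is continuously differentiable and $\nabla F=g$.

**Remark 2.1.** Assumption S holds, for instance, when a nonsmooth residual has been replaced by a fixed $C^1$ smoothing. It does not follow from Definition 2.1, and the convergence theorem is false if it is simply omitted (Example 5.2). Remarks 3.1 and 3.2 describe two substitutes.

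## 3. Algorithm and global convergence

Write $F_k=F(x_k)$, $g_k=g(x_k)$ and $H_k=J(x_k)^TJ(x_k)+B_k$, where $B_k$ is symmetric. The trial step $d_k$ solves

$$
\min_{\|d\|\le\Delta_k}\ q_k(d)=F_k+g_k^Td+\tfrac12d^TH_kd,
\qquad \Delta_k=\lambda_k\|g_k\|. \tag{3.1}
$$

The model is the expanded form of $\frac12\|f(x_k)+J(x_k)d\|^2+\frac12d^TB_kd$. Set

$$
\mathrm{Pred}_k=q_k(0)-q_k(d_k),\qquad
\mathrm{Ared}_k=F_k-F(x_k+d_k),\qquad
r_k=\frac{\mathrm{Ared}_k}{\mathrm{Pred}_k}.
$$

**Algorithm 1** ([11]).

**Step 0.** Choose $x_0$, $B_0$, $\lambda_0>0$, $0\le\alpha_0<\alpha_1<1$ and $0<\alpha_2<1\le\alpha_3$. Put $k=0$.

**Step 1.** Stop if $g_k=0$ or if $\|f(x_k)\|$ is within a given tolerance.

**Step 2.** Compute $d_k$ from (3.1).

**Step 3.** If $r_k>\alpha_0$, *accept* the step: $x_{k+1}=x_k+d_k$. Otherwise *reject* it: $x_{k+1}=x_k$.

**Step 4.** Put

$$
\lambda_{k+1}=\begin{cases}
\alpha_2\lambda_k& \text{if } r_k<\alpha_1,\\
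\alpha_3\lambda_k& \text{if } r_k\ge\alpha_1\text{ and }\|d_k\|>\frac12\Delta_k,\\
\lambda_k&\text{otherwise.}
\end{cases}
$$

**Step 5.** Choose a symmetric $B_{k+1}$, increase $k$ by one and return to Step 1.

In [11] the matrices $B_k$ come from a BFGS update; the proofs below allow any choice. Iteration $k$ is called *successful* if $r_k\ge\alpha_1$, in which case its step is accepted. Since $g_k\ne0$ gives $\mathrm{Pred}_k>0$, the nonnegative sequence $F_k$ is nonincreasing and hence converges.

The hypotheses listed in [11] are as follows.

**Assumption A.** (i) The set $\{x:F(x)\le F(x_0)\}$ is bounded. (ii) $\|J(x)\|\le M_1$ for all $x$. (iii) $\|B_k\|\le M_2$ for all $k$.

Thus $\|H_k\|\le M:=M_1^2+M_2$. Comparing $d_k$ with the feasible step $-tg_k$, as in Powell's estimate [8], gives

$$
\mathrm{Pred}_k\ge\bigl(t-\tfrac12Mt^2\bigr)\|g_k\|^2\ge\tfrac12t\|g_k\|^2
\qquad\text{for }0<t\le\min\{\lambda_k,1/M\}. \tag{3.2}
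$$

**Lemma 3.1.** *Under Assumptions S and A, for each $\varepsilon>0$ the multipliers $\lambda_k$ with $\|g_k\|\ge\varepsilon$ are bounded away from zero.*

*Proof.* Otherwise, since the iterates are bounded, there is a point $\bar x$ with $\gamma:=\|g(\bar x)\|>0$ such that

$$
\rho_k:=\|x_k-\bar x\|+\lambda_k
$$

has lower limit zero. Whenever $\rho_k$ is small enough, (3.1) and (3.2) give $\|d_k\|\le2\gamma\lambda_k$ and $\mathrm{Pred}_k\ge\gamma^2\lambda_k/4$. By the mean value theorem we then have, for some $\xi_k\in[x_k,x_k+d_k]$,

$$
1-r_k=\frac{(g(\xi_k)-g_k)^Td_k-\frac12d_k^TH_kd_k}{\mathrm{Pred}_k}
\le\frac8\gamma\|g(\xi_k)-g_k\|+8M\lambda_k .
$$

The right side tends to zero with $\rho_k$, because $g$ is continuous at $\bar x$. Hence there is $\delta>0$ such that every iteration with $\rho_k<\delta$ satisfies these estimates and is successful. For such an iteration, $\lambda_k\le\lambda_{k+1}\le\alpha_3\lambda_k$ and

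$$
\rho_{k+1}-\rho_k\le(2\gamma+\alpha_3)\lambda_k\le C(F_k-F_{k+1}),
\qquad C:=\frac{4(2\gamma+\alpha_3)}{\alpha_1\gamma^2}. \tag{3.3}
$$

It follows that $CF_k+\min\{\rho_k,\delta\}$ is nonincreasing: if $\rho_k<\delta$ use (3.3), and if $\rho_k\ge\delta$ neither term can increase. Since $F_k$ converges, so does $\min\{\rho_k,\delta\}$, and therefore $\rho_k\to0$. Thus the positive sequence $\lambda_k$ tends to zero and is eventually nondecreasing, which is impossible. ∎

**Theorem 3.1.** *Let Assumptions S and A hold, and suppose that Algorithm 1 does not stop. If $\alpha_0>0$, then*

$$
\lim_{k\to\infty}\|J(x_k)^Tf(x_k)\|=0 .
$$

*If $\alpha_0=0$, the same holds with $\liminf$ in place of $\lim$.*

*Proof.* Otherwise, for some $\varepsilon>0$, the set $K=\{k:\|g_k\|\ge\varepsilon\}$ is infinite, and in the case $\alpha_0=0$ it contains all large $k$. By Lemma 3.1 there is $t\in(0,1/M]$ with $\lambda_k\ge t$ on $K$. By (3.2), $\mathrm{Pred}_k\ge t\varepsilon^2/2$ on $K$.

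Since $F_k-F_{k+1}\to0$, every large $k\in K$ is unsuccessful. If $\alpha_0>0$, its step is rejected for the same reason, so that $k+1\in K$. In both cases all large $k$ belong to $K$ and are unsuccessful. Then $\lambda_k\to0$, contradicting $\lambda_k\ge t$. ∎

**Remark 3.1.** The argument is local, so it also applies to nonsmooth objectives. Let $\alpha_0>0$, and assume only A(ii) and A(iii). Then every cluster point near which $F$ is $C^1$ with gradient $g$ is stationary. Indeed, if it were not, take a small closed ball $U$ around it on which $\|g\|\ge\varepsilon>0$. Both proofs apply with the index set $K=\{k:x_k\in U\}$.

**Remark 3.2.** The proof in [11] uses, without listing it as a hypothesis, a bound $\mathrm{Pred}_k-\mathrm{Ared}_k\le L\|d_k\|^2$ for short trial steps. Theorem 3.1 remains true with this bound in place of Assumption S. The $g_k$ are bounded by A(ii), so (3.2) gives $1-r_k\le2L\lambda_k$ for small $\lambda_k$. Small multipliers are therefore never reduced, and $\inf\lambda_k>0$. This observation, taken from [4], replaces Lemma 3.1, and the proof of the theorem is unchanged. In this special case, our only saving over [4] and [10] is that we neither cap the multipliers nor count the rejected steps.

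## 4. Superlinear convergence

Assumption A is not needed in this section. We use the hypotheses of [11, Theorem 4.1].

**Assumption B.** Algorithm 1 generates an infinite sequence $x_k\to x^*$. The function $F$ is $C^2$ near $x^*$, the matrix $G=\nabla^2F(x^*)$ is positive definite, and

$$
\|(\nabla^2F(x_k)-H_k)d_k\|=o(\|d_k\|). \tag{4.1}
$$

Here $\nabla^2F-J^TJ$ is the second-order residual term that $B_k$ approximates, so (4.1) is condition (4.4) of [11]. By continuity of the Hessian,

$$
H_kd_k=Gd_k+o(\|d_k\|). \tag{4.2}
$$

As in [6, 11] and [10, Section 7], we show that the multiplier can grow only finitely often. The final estimate is that of Dennis and Moré [5], which we derive directly.

**Lemma 4.1.** *Under Assumptions S and B, we have $g(x^*)=0$ and $r_k\to1$, and there is $\mu>0$ with $\mu\|d_k\|\le\|g_k\|$ for all large $k$.*

*Proof.* The function $s\mapsto q_k(sd_k)$ attains its minimum over $[0,1]$ at $s=1$, so its derivative there is nonpositive. With (4.2), this gives $\mu>0$ such that

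$$
-g_k^Td_k\ge d_k^TH_kd_k\ge\mu\|d_k\|^2
$$

for large $k$. Hence $\mu\|d_k\|\le\|g_k\|$ and $\mathrm{Pred}_k\ge\frac12\mu\|d_k\|^2$. Along any subsequence with $d_k\to0$, Taylor's formula and (4.2) give $\mathrm{Pred}_k-\mathrm{Ared}_k=o(\|d_k\|^2)$, and so $r_k\to1$.

Since the $g_k$ are bounded, late iterations with small $\lambda_k$ are therefore successful. Thus $\inf\lambda_k>0$, and infinitely many steps are accepted. Along these, $d_k=x_{k+1}-x_k\to0$. A boundary step has $\|g_k\|=\|d_k\|/\lambda_k$, and an interior step has $g_k=-H_kd_k$. In view of (4.2), we obtain $g(x^*)=0$. Finally, $\|d_k\|\le\|g_k\|/\mu\to0$ along the whole sequence, so $r_k\to1$. ∎

**Theorem 4.1.** *Under Assumptions S and B, if $\alpha_3>1$, then $x_k\to x^*$ Q-superlinearly.*

*Proof.* By Lemma 4.1 all late iterations are successful, so $\lambda_k$ is eventually nondecreasing. A late iteration with $\|d_k\|=\Delta_k$ has $\lambda_k\le1/\mu$ and $\lambda_{k+1}=\alpha_3\lambda_k$. This can happen only finitely often. For large $k$ the step is therefore interior and accepted, so $g_k=-H_kd_k$ and

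$$
g_{k+1}=g_k+Gd_k+o(\|d_k\|)=o(\|d_k\|)=o(\|g_k\|).
$$

Since $g_k=G(x_k-x^*)+o(\|x_k-x^*\|)$ and $G$ is invertible, $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$. ∎

## 5. Examples

The proofs above do not depend on this section. The first example shows why the argument of [4] does not cover Theorem 3.1. The others justify the three qualifications in the introduction.

Throughout, $n=m=1$. Except in Example 5.2, we prescribe $F>0$ and take $P_y=f=\sqrt{2F}$, so that $J=F'/f$ and $g=F'$. The constant $\kappa$ is large enough that the residual test never stops the algorithm. In one dimension, the BFGS update after an accepted step is determined by its secant equation [11, (3.3)]:

$$
H_{k+1}=\frac{g_{k+1}-g_k}{x_{k+1}-x_k}. \tag{5.1}
$$

**Example 5.1** (no decrease of order $\|g_k\|^2$). Let $F(x)=\kappa+|x|^{3/2}$. Assumptions S and A hold for any bounded sequence $B_k$. No step from $x$ can lower $F$ by more than $|x|^{3/2}$, whereas $g(x)^2=\frac94|x|$. So no estimate $F_k-F_{k+1}\ge cg_k^2$ with fixed $c>0$ can hold near the minimizer.

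**Example 5.2** (Assumption S cannot be omitted). Let $P_y(x)=x-2y$. Definition 2.1 holds with $f(x)=-x$, and $J=1$, $g(x)=-x$, $F(x)=x^2/2$. Assumption A holds for any bounded sequence $B_k$. Start at $x_0>0$ above the tolerance. Every trial step is positive, increases $F$ and is rejected. Hence $g_k=-x_0$ for all $k$.

**Example 5.3** (the limit can fail for $\alpha_0=0$). Yuan [14] found this phenomenon for the traditional radius. The following construction produces it for Algorithm 1 with the update (5.1). Take $\alpha_0=0$, $\alpha_1=1/10$, $\alpha_2=1/2$ and $\alpha_3=16$.

Fix a sufficiently small $t_0>0$. For each $t=2^{-j}t_0$, $j\ge0$, define

$$
a=-4t,\qquad a'=-2t,\qquad z=1+3t^2,\qquad u=t(z-a),
$$

$$
b=a+\frac{(z-a)u}{1+u},\qquad c=b+\frac{(z-b)t^2}{1+t^2}.
$$

Thus $a'$ is the point $a$ for the next value of $t$. We have $b-a\sim t$, $c-b\sim t^2$ and $a'-c\sim t$, where $\sim$ means that the ratio tends to one as $t\to0$. Prescribe

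$$
\begin{aligned}
\varphi(a)&=4t^2, & \varphi(b)&=2t^2+t^5, & \varphi(c)&=2t^2,\\
\varphi'(a)&=-u, & \varphi'(b)&=-t^2, & \varphi'(c)&=-8t(a'-c),
\end{aligned}
$$

and use cubic Hermite interpolation on $[a,b]$, $[b,c]$ and $[c,a']$. On each such interval, of length $\ell$, the end slopes are $O(\ell)$ and the end values differ by $O(\ell^2)$. The second derivatives of the cubics are therefore uniformly bounded, and $\varphi,\varphi'\to0$ as $x\uparrow0$.

Extend $\varphi$ by its tangent line to the left of $-4t_0$, by $x^2(x-1)$ on $[0,1]$, and by $x-1$ on $[1,\infty)$. Then $F=\kappa+\varphi$ is coercive and has a bounded Lipschitz derivative.

Start with $x_0=-4t_0$, $\lambda_0=1/t_0$ and $H_0=-1/2$. By induction, the algorithm runs through the following cycle.

| $x_k$ | $\lambda_k$ | $\Delta_k$ | $H_k$ | $x_k+d_k$ | $\mathrm{Ared}_k$ | $\mathrm{Pred}_k$ |
|---|---|---|---|---|---|---|
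| $a$ | $1/t$ | $z-a$ | $\sim-1/2$ | $z$ | $t^2$ | $\sim1/4$ |
| $z$ | $1/(2t)$ | $1/(2t)$ | $(1+u)/(z-a)$ | $b$ | $t^2-t^5$ | $\sim1/2$ |
| $b$ | $1/(4t)$ | $t/4$ | $(1+t^2)/(z-b)$ | $c$ | $t^5$ | $\sim t^4/2$ |
| $c$ | $1/(8t)$ | $a'-c$ | $\sim-7$ | $a'$ | $t^2$ | $\sim7t^2/2$ |

In the first and last rows, the model is concave and $g_k<0$, so $d_k=\Delta_k$. In the middle rows, $d_k=-g_k/H_k$ is interior. The first three rows have $0<r_k<\alpha_1$, so the step is accepted and the multiplier is halved. The last row has $r_k\sim2/7>\alpha_1$, so the multiplier becomes $2/t$. Also, (5.1) gives

$$
H_{k+1}=\frac{\varphi'(a')-\varphi'(c)}{a'-c}\sim-\frac12 .
$$

This reproduces the first row with $t/2$ in place of $t$.

For large $\kappa$ we have $J^2<1/2$, so the numbers $B_k=H_k-J(x_k)^2$ are bounded and nonzero. Thus the BFGS update is well defined, and Assumptions S and A hold. Nevertheless $g_k=\varphi'(z)=1$ at every fourth iteration.

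**Example 5.4** (the rate can be linear for $\alpha_3=1$). Let $F(x)=\kappa+x^2/2$, $x_0=1$, $H_0=1$, $\lambda_0=1/2$ and $\alpha_3=1$. By (5.1), $H_k=1$ for all $k$. Hence $r_k=1$, $\lambda_k=1/2$ and $x_{k+1}=x_k/2$. Assumptions S, A and B hold, but the convergence is only linear.

## 6. Conclusions

Under Assumptions S and A, global convergence of Algorithm 1 follows from the monotonicity of the single sequence (1.2). The proof gives $g_k\to0$ for $\alpha_0>0$ and $\liminf\|g_k\|=0$ for $\alpha_0=0$, and the latter cannot be improved to a limit. Under Assumptions S and B with $\alpha_3>1$, optimality of the step along its own direction makes the constraint eventually inactive, and the superlinear rate follows. Unlike the analysis in [4], which assumes more smoothness, the argument gives no bound on the number of iterations.

## REFERENCES

[1] J. Caristi, Fixed point theorems for mappings satisfying inwardness conditions, *Trans. Amer. Math. Soc.*, 215 (1976), 241–251.

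[2] X. Chen and L. Qi, A parameterized Newton method and a quasi-Newton method for nonsmooth equations, *Comput. Optim. Appl.*, 3 (1994), 157–179.

[3] A. R. Conn, N. I. M. Gould and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[4] F. E. Curtis, Z. Lubberts and D. P. Robinson, Concise complexity analyses for trust region methods, *Optim. Lett.*, 12 (2018), 1713–1724; arXiv:1802.07843.

[5] J. E. Dennis and J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.*, 28 (1974), 549–560.

[6] J. Fan and Y. Yuan, A new trust region algorithm with trust region radius converging to zero, in *Proceedings of the 5th International Conference on Optimization: Techniques and Applications* (ed. D. Li), Hong Kong, 2001, 786–794.

[7] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd edition, Springer, New York, 2006.

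[8] M. J. D. Powell, Convergence properties of a class of minimization algorithms, in *Nonlinear Programming 2*, Academic Press, New York, 1975, 1–27.

[9] J. Rieussec and F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202, 2026.

[10] J. Rieussec and F. Bastin, Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour, arXiv:2610.26137, 2026.

[11] Z. Sheng, G. Yuan, Z. Cui, X. Duan and X. Wang, An adaptive trust region algorithm for large-residual nonsmooth least squares problems, *J. Ind. Manag. Optim.*, 14 (2018), 707–718.

[12] G. A. Shultz, R. B. Schnabel and R. H. Byrd, A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties, *SIAM J. Numer. Anal.*, 22 (1985), 47–67.

[13] S. W. Thomas, *Sequential Estimation Techniques for Quasi-Newton Algorithms*, Ph.D. thesis, Cornell University, 1975.

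[14] Y. Yuan, An example of non-convergence of trust region algorithms, in *Advances in Nonlinear Programming* (ed. Y. Yuan), Kluwer, Dordrecht, 1998, 205–215.
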